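# IRREVERSIBLE INVESTMENT WITH CAPITAL GOODS OF UNEQUAL DURABILITY

Claude

*Autonomous unpublished manuscript*

## How Long Must Investment Stop Before the Cass–Yaari Theorem Fails?

**Abstract.** With one capital good and irreversible investment, recurrent one-period pauses in investment can make a competitive program efficient although it neither maximizes consumption value nor is optimal. We ask how long the pauses must be when there are $n\ge2$ capital goods with distinct depreciation rates, combined with a constant elasticity of substitution $\sigma$. The technology is smooth and strongly concave. We consider bounded interior programs in which total investment is either zero or bounded away from zero, and every good is bought just before (in amounts bounded away from zero) and just after each pause. The shortest pause that can cause the failure lasts $n$ periods if $\sigma>1$. If $1/2\le\sigma<1$, its length is the largest odd number not exceeding $n$. In the Cobb–Douglas case no pause can cause it. Bounds are given for $\sigma<1/2$.

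## 1. Introduction

Mitra and Ray (1983) showed that two classical theorems of the aggregative growth model are lost when capital cannot be consumed. This paper asks whether the loss comes from irreversibility itself, or from the assumption that all capital wears out at the same rate.

We begin with the earlier work. When investment is reversible, a program is efficient exactly when it maximizes consumption value at its competitive prices [Cass and Yaari (1971)]. A program that is competitive in production and utility is optimal exactly when it is efficient [Brock (1971)]. Under curvature conditions, efficiency amounts to divergence of the sum of reciprocal prices [Cass (1972a)]. In this setting the number of capital goods made from a single output is immaterial, since they can be reshuffled at every date and treated as one.

When investment is irreversible and there is one capital good, any program that invests nothing at infinitely many dates is efficient [Mitra (1978)]. Mitra and Ray use this to construct a two-period cycle which is efficient but does not maximize consumption value (their example 3.1). With suitable utilities it is competitive and efficient but not optimal (their example 4.3). They recover the classical theorems for *regular* programs, along which the investment rate is eventually bounded away from zero.

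Efficiency in multisector models was studied by Cass (1972b), Benveniste (1976) and Mitra (1976), and value maximization by Mitra (1981). Dognini (2026) gives a recent treatment of the Cass criterion. To our knowledge, none of this work determines what happens when several capital goods are present and all investment stops repeatedly.

The reason that the number of goods matters is simple. During a pause all output is consumed. A rival program with less capital produces less, and so it cannot match consumption. With several goods, however, the rival may enter the pause with a cheaper portfolio that yields the same outputs throughout the pause and leaves less behind. We then say that the pause is *bridged*. The issue is whether the competitive conditions force such a portfolio to exist.

Section 2 defines the bounded interior programs that we study. Section 3 shows that, when their pauses can be bridged, efficiency, value maximization and optimality coincide, and are characterized by a series of the Cass type. Sections 4 and 5 determine when bridging is guaranteed under a constant elasticity of substitution $\sigma$. For programs that buy all $n\ge2$ goods on both sides of each pause, the results are as follows, whatever the distinct depreciation rates may be.

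| Elasticity | Shortest pause that permits the Mitra–Ray phenomenon |
|---|---|
| $\sigma>1$ | $n$ |
| $\sigma=1$ | none |
| $1/2\le\sigma<1$ | the largest odd number not exceeding $n$ |
| $\sigma<1/2$ | between $\lceil n/2\rceil$ and the preceding entry; equal to $\lceil n/2\rceil$ for small $\sigma$ |

The Cobb–Douglas result needs no condition on which goods are bought after a pause. With two goods, Cobb–Douglas is the only aggregator, in a smooth homogeneous class, for which all pauses are harmless at all distinct depreciation rates (Theorem 5.2).

We do not find the exact threshold for every $\sigma<1/2$. Nor do we treat unbounded programs, or programs whose total investment takes arbitrarily small positive values.

## 2. The model

There is one output. A unit of it may be consumed, or turned into a unit of any of $n$ capital goods. We write $\mathbf 1$ for the vector of ones, $|\cdot|$ for the maximum norm, and $x\gg0$ when all components of $x$ are positive.

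The *technology* consists of net-output functions $\langle g_t\rangle_0^\infty$ and a matrix of survival rates $D=\operatorname{diag}(\delta_1,\dots,\delta_n)$. We assume throughout:

(T.1) $g_t:R^n_+\to R_+$ is continuous, non-decreasing and concave, and twice continuously differentiable on $R^n_{++}$.

(T.2) On each compact subset of $R^n_{++}$, the components of $\nabla g_t$ and the eigenvalues of $-\nabla^2g_t$ lie between positive constants independent of $t$.

(T.3) $0<\delta_1<\dots<\delta_n<1$.

Given $x_0\gg0$, a *feasible program* $\langle x,c\rangle$ satisfies

$$z_{t+1}=x_{t+1}-Dx_t\ge0,\qquad c_{t+1}=g_t(x_t)-\mathbf 1\cdot z_{t+1}\ge0,\qquad t\ge0.\tag{2.1}$$

It is *efficient* if no feasible program has $c'_t\ge c_t$ for all $t$, with strict inequality for some $t$. Given increasing concave utility functions $u_t:R_+\to R$, it is *optimal* if $\liminf_T\sum_1^T[u_t(c'_t)-u_t(c_t)]\le0$ for every feasible $\langle x',c'\rangle$.

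We use the prices of Mitra and Ray, with one capital price for each good. A feasible program is *competitive* if there are non-negative numbers $\langle p_t\rangle_1^\infty$ and vectors $\langle r_t\rangle_0^\infty$, not all zero, such that for $t\ge0$,

$$r_t=p_{t+1}\nabla g_t(x_t)+Dr_{t+1},\qquad r_{t+1}\le p_{t+1}\mathbf 1,\qquad (p_{t+1}\mathbf 1-r_{t+1})\cdot z_{t+1}=0.\tag{2.2}$$

Since $x_t\gg0$, the first condition is equivalent to profit maximization. The prices are *positive* if $p_t>0$ for all $t$. The program is *competitive in production and utility* if, in addition, $c_t$ maximizes $u_t(c)-p_tc$ over $c\ge0$; this forces positive prices. It is *consumption-value-maximizing* if

$$\liminf_{T\to\infty}\sum_{t=1}^Tp_t(c'_t-c_t)\le0\quad\text{for every feasible }\langle x',c'\rangle.\tag{2.3}$$

A date $t\ge1$ is *idle* if $z_t=0$, and *active* otherwise. For an active date $t$, write $t^+=t+k+1$ for the next active date. If $k\ge1$, the dates $t+1,\dots,t+k$ form a *pause of length $k$*, and $t$ is its *eve*.

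A feasible program is *intermittent* if there is $\kappa>0$ such that

(a) $\kappa\le x^i_t\le1/\kappa$ for all $i$ and $t$;

(b) at each active date, $z^i_t\ge\kappa$ for some $i$;

(c) at each eve, $z^i_t\ge\kappa$ for every $i$.

An intermittent program is *synchronized* if also $z_{t^+}\gg0$ for each eve $t$. The Mitra–Ray cycle is synchronized, with $n=k=1$. By (a) and (T.3), every good is bought infinitely often, at bounded intervals. In particular, the pauses of a given program have bounded length.

## 3. Efficiency when pauses can be bridged

An example shows what changes with a second capital good.

**Example 3.1.** (*A competitive program that invests nothing at every other date may be inefficient*)

Let $n=2$, $\delta_1=\frac14$, $\delta_2=\frac12$ and $g_t(x)=9(2x^1x^2/7)^{1/18}$. Let $x_t=(4,7)$ at even dates and $x_t=(1,\frac72)$ at odd dates. Odd dates are idle, and at even dates the entire output of 9 is invested. The program is competitive with
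$$r_0=(1,1),\qquad r_1=(\tfrac32,\tfrac97),\qquad p_1=5\cdot8^{-1/18},\qquad p_2=2,$$
all prices doubling every two periods.

Now replace $(4,7)$ by $(5,\frac{28}5)$ at the dates $2,4,\dots$, and keep the odd dates idle. The product of the two stocks is unchanged at every date, and so is output. Investment falls to $8.6$ at date 2, and to $8.8875$ at later even dates. Hence the program is inefficient.

We turn to the general argument. Fix a competitive program. For another feasible program, put $e_t=x_t-x'_t$ and define the value loss
$$L_t=p_{t+1}[g_t(x_t)-g_t(x'_t)-\nabla g_t(x_t)\cdot e_t]\ge0.$$
By (2.1) and (2.2),
$$p_t(c'_t-c_t)=r_t\cdot e_t-r_{t-1}\cdot e_{t-1}-L_{t-1}-(p_t\mathbf 1-r_t)\cdot z'_t.$$
Summing gives the counterpart of Mitra and Ray's relation (3.5):

$$\sum_{t=1}^Tp_t(c'_t-c_t)=r_T\cdot e_T-\sum_{t<T}L_t-\sum_{t=1}^T(p_t\mathbf 1-r_t)\cdot z'_t.\tag{3.1}$$

Suppose now that the given program is intermittent and has positive prices. Below, $C$ denotes positive constants that do not depend on the date or on the rival program.

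Put $m_t=\max(0,e^1_t,\dots,e^n_t)$, so that $m_t\le\min(|e_t|,1/\kappa)$. When $|e_t|\le\kappa/2$, (T.2) places $L_t/p_{t+1}$ between fixed positive multiples of $|e_t|^2$. For larger $|e_t|$, convexity makes it at least a fixed multiple of $|e_t|$. So, for some $\mu>0$,

$$L_t\ge\mu p_{t+1}m_t^2\ \text{ always},\qquad L_t\le Cp_{t+1}|e_t|^2\ \text{ if }|e_t|\le\kappa/2.\tag{3.2}$$

If $t$ is active and $t^+=t+k+1$, with $k\ge0$, iteration of (2.2) yields

$$r_t=\sum_{j=0}^kp_{t+j+1}D^j\nabla g_{t+j}(D^jx_t)+D^{k+1}r_{t^+}.\tag{3.3}$$

Some component of $r_t$ equals $p_t$, and $0\le r_{t^+}\le p_{t^+}\mathbf 1$. Using also (2.2) at $t+k$, we obtain, for all $i$,

$$p_t/C\le\sum_{j=0}^kp_{t+j+1}\le Cp_t,\qquad p_{t^+}/C\le r^i_{t+k}\le Cp_{t^+}.\tag{3.4}$$

Define
$$S=\sum_{t\text{ active}}p_t/p_{t^+}^2.$$
In the absence of pauses, (3.4) shows that $S$ is finite exactly when Cass's sum $\sum1/p_t$ is finite. The first lemma adapts his argument.

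**Lemma 3.1.** *If an intermittent competitive program with positive prices is not consumption-value-maximizing, then $S<\infty$.*

*Proof.* Take a program violating (2.3). By (3.1) and (3.2), there is $\beta>0$ such that, for large $T$,
$$W_T\equiv\beta+\mu\sum_{s<T}p_{s+1}m_s^2\le r_T\cdot e_T.$$
Let $t$ be a late active date, and put $m=m_{t+k}$. At an idle date $s$ we have $e_s\le De_{s-1}$. Hence $m_s\ge m$ for $t\le s\le t+k$. By (3.4) and $m\le1/\kappa$,
$$W_{t^+}-W_t\ge p_tm^2/C,\qquad W_{t^+}=W_{t+k}+\mu p_{t^+}m^2\le Cp_{t^+}m.$$
Therefore
$$\frac1{W_t}-\frac1{W_{t^+}}\ge\frac{W_{t^+}-W_t}{W_{t^+}^2}\ge\frac{p_t}{Cp_{t^+}^2}.$$
The left side telescopes over the active dates. ∎

We say that *the pauses can be bridged* if there is a constant $K$ with the following property. For each eve $t$, with $\pi=p_{t^+}/p_t$, and each $\omega\in[0,\pi^2/K]$, there is $e\ll x_t$ such that $\mathbf 1\cdot e=\omega$, $|e|\le K\omega/\pi$, and

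$$g_{t+j}(D^j(x_t-e))=g_{t+j}(D^jx_t),\qquad j=0,\dots,k-1.\tag{3.5}$$

Thus $\omega$ is saved on the eve, and no output is lost during the pause.

**Theorem 3.1.** *Let $\langle x,c\rangle$ be intermittent and competitive with positive prices, and suppose that its pauses can be bridged. Then the following are equivalent:* (i) *it is efficient;* (ii) *it is consumption-value-maximizing;* (iii) $S=\infty$.

*Proof.* Positivity of prices gives (ii)⇒(i), and Lemma 3.1 gives (iii)⇒(ii). Suppose that $S<\infty$. Let $t_0$ be the first active date, and let $\varepsilon>0$ be small. We construct a program that consumes $\varepsilon/p_{t_0}$ more at $t_0$, and the same amounts at all other dates.

Set $e_s=0$ for $s<t_0$, and keep idle dates idle. At an active date $t$, total investment must fall by $h_t$, where
$$h_{t_0}=\varepsilon/p_{t_0},\qquad h_t=g_{t-1}(x_{t-1})-g_{t-1}(x'_{t-1})\quad\text{for }t>t_0.$$
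Let $\bar e_t$ be $De_{t-1}$ with $h_t$ added to one component $i$ for which $z^i_t\ge\kappa$. If $t$ is not an eve, put $e_t=\bar e_t$. If it is an eve, let $e_t$ be a bridging vector for $\omega=\mathbf 1\cdot\bar e_t$.

Write $\Lambda_t=\sum_{s<t}L_s$ and $\|e\|_t=\sum_ir^i_t|e^i|$. We prove by induction that the construction can be continued, and that at each active date

$$\Lambda_t\le\varepsilon,\qquad\|\bar e_t\|_t\le C_1\varepsilon+\Lambda_t.\tag{3.6}$$

Here $C_1=\max(1,2nCK)$, with $C$ as in (3.4). These inequalities hold at $t_0$. Assume them at $t$.

If $t$ is not an eve, (3.4) gives $|e_t|\le C(C_1+1)\varepsilon/p_{t^+}$.

If $t$ is an eve, then $r_t=p_t\mathbf 1$. Investment has been altered only where $r^i_s=p_s$, so the identity (3.1) gives $p_t\omega=\varepsilon+\Lambda_t$. Thus $0<\omega\le2\varepsilon/p_t\le\pi^2/K$, provided that $2\varepsilon KS\le1$. A bridging vector therefore exists, and
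$$|e_t|\le2K\varepsilon/p_{t^+},\qquad\|e_{t+k}\|_{t+k}\le C_1\varepsilon.$$

In both cases, with a fixed $C_2$,

$$|e_{t+j}|\le C_2\varepsilon/p_{t^+}\quad(0\le j\le k),\qquad\|e_{t+k}\|_{t+k}\le C_1\varepsilon+\Lambda_{t+k}.\tag{3.7}$$

By (3.4), $1/p_{t^+}\le CS$. So one choice of $\varepsilon$ makes every $|e_s|$ smaller than $\kappa/2$. Stocks then remain positive. Investments remain non-negative, because they change by less than $\kappa$, and only where they were at least $\kappa$.

By (3.2), (3.4) and (3.7), $\Lambda_{t^+}-\Lambda_t\le C_3\varepsilon^2p_t/p_{t^+}^2$. Adding these bounds over the steps taken so far gives $\Lambda_{t^+}\le C_3\varepsilon^2S\le\varepsilon$ for small $\varepsilon$. Finally,
$$p_{t^+}h_{t^+}=p_{t^+}\nabla g_{t+k}(x_{t+k})\cdot e_{t+k}+L_{t+k},$$
so (2.2) and the triangle inequality give
$$\|\bar e_{t^+}\|_{t^+}\le\|e_{t+k}\|_{t+k}+L_{t+k}\le C_1\varepsilon+\Lambda_{t^+}.$$
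This completes the induction. Consumption is as required at active dates by construction, and at idle dates by (3.5). Hence $\langle x,c\rangle$ is inefficient. ∎

**Corollary 3.1.** *If the program in Theorem 3.1 is competitive in production and utility at the given prices, it is optimal if and only if it is efficient.*

*Proof.* Optimal programs are efficient. Conversely, $u_t(c'_t)-u_t(c_t)\le p_t(c'_t-c_t)$, so (ii) implies optimality. ∎

*Remark.* The implication from efficiency to value maximization needs no positivity. If $p_s=0$, then (2.2) gives $r_T=0$ for $T\ge s$, and (2.3) follows from (3.1).

Moreover, every efficient program has competitive prices, by the argument of Malinvaud (1953). Fix $T$, and regard $c'_1,\dots,c'_T,x'_T$ as concave functions of the investments $z'_1,\dots,z'_T\ge0$. By efficiency, they cannot all exceed their given values. So the given investments maximize $\sum_1^Tp_tc'_t+r_T\cdot x'_T$ for some non-null, non-negative multipliers. Define $r_t$ for $t<T$ by the first equation of (2.2). The gradient in $z'_t$ is $r_t-p_t\mathbf 1$, which yields the other two conditions. Since $p_1\ge r^i_1\ge\delta_i^{t-1}p_{t+1}\partial_ig_t(x_t)$ for $1\le t<T$, we may normalize $p_1=1$. Each price is then bounded in $T$, and a diagonal limit gives (2.2).

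## 4. Harmless pauses

We now show that the competitive conditions themselves supply bridges. In this section we assume:

(T.4) $g_t(x)=G_t(\Phi(x))$, where $\langle G_t\rangle$ satisfies (T.1) and (T.2) with $n=1$, and
$$\Phi(x)=\Big[\sum_i\alpha_i(x^i)^\gamma\Big]^{1/\gamma}\ \text{ if }\sigma\ne1,\qquad\Phi(x)=\prod_i(x^i)^{\alpha_i}\ \text{ if }\sigma=1.$$
Here $0<\sigma<\infty$, $\gamma=1-1/\sigma$, $\alpha_i>0$ and $\sum\alpha_i=1$.

These $g_t$ satisfy (T.1) and (T.2). Indeed, $\nabla^2\Phi(x)$ is negative semidefinite with kernel spanned by $x$, and $\nabla\Phi(x)\cdot x>0$.

**Lemma 4.1.** *Consider an intermittent competitive program with positive prices. Suppose that, for a fixed $C$, each eve $t$ admits a continuous curve $e(\theta)\ll x_t$, $0\le\theta\le1/C$, which satisfies (3.5) and*

$$|e(\theta)|\le C\theta,\qquad\mathbf 1\cdot e(\theta)\ge\pi\theta/C-C\theta^2.\tag{4.1}$$

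*Then the pauses can be bridged.*

*Proof.* Given $\omega\in[0,\pi^2/K]$, put $\theta=2C\omega/\pi$. By (3.4), $\pi$ is bounded above. So for a large fixed $K$ we have $\theta\le1/C$ and $\mathbf 1\cdot e(\theta)\ge2\omega-4C^3\omega^2/\pi^2\ge\omega$. Apply the intermediate value theorem on $[0,\theta]$. ∎

**Theorem 4.1.** *Under (T.4), let $\sigma=1$ and $n\ge2$. The conclusions of Theorem 3.1 and Corollary 3.1 hold for every intermittent competitive program with positive prices, whatever the lengths of its pauses.*

*Proof.* Let $t$ be an eve, and let $\tau>t$ be the next date at which good $n$ is bought. Then $\tau-t$ is bounded. Since good $n$ is bought at every eve, all dates from $t^+$ to $\tau$ are active. Hence $p_\tau\ge p_{t^+}/C$, by (3.4).

Put $Y=\sum_{s=t}^{\tau-1}p_{s+1}G'_s(\Phi(x_s))\Phi(x_s)$. For $t\le s<\tau$ we have $x^i_s\ge\delta_i^{s-t}x^i_t$, with equality for $i=n$. Iterating (2.2) for goods $n$ and 1 gives
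$$p_t=Y\alpha_n/x^n_t+\delta_n^{\tau-t}p_\tau,\qquad p_t\le Y\alpha_1/x^1_t+\delta_1^{\tau-t}p_\tau.$$
The first relation shows that $Y\le Cp_t$. Subtracting, and using the bounds on stocks, we get

$$x^n_t/\alpha_n-x^1_t/\alpha_1\ge\pi/C.\tag{4.2}$$

Now put
$$e^1(\theta)=x^1_t[1-\exp(\theta/\alpha_1)],\qquad e^n(\theta)=x^n_t[1-\exp(-\theta/\alpha_n)],$$
with all other components zero. Then $\Phi(D^j(x_t-e(\theta)))=\Phi(D^jx_t)$ for every $j$, and (4.2) gives (4.1). Lemma 4.1 applies. ∎

When $\sigma\ne1$, each date of a pause imposes a separate condition on the portfolio. Define the vectors
$$v_j(x)=D^j\nabla\Phi(D^jx),\qquad j\ge0.$$
Writing $y_i=\delta_i^\gamma$, $\varphi_i=\alpha_i(x^i)^{\gamma-1}$ and $\lambda_j=\Phi(D^jx)^{1-\gamma}$, we have

$$v_j^i(x)=\lambda_j\varphi_iy_i^j.\tag{4.3}$$

Let $\ell(\sigma,n)$ equal $n$ if $\sigma>1$, the largest odd number not exceeding $n$ if $1/2\le\sigma<1$, and $\lceil n/2\rceil$ if $\sigma<1/2$.

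We use Laguerre's form of Descartes' rule [see Pólya and Szegő (1976, part V)]. Let $\sum a_\nu\delta^\nu$ be a non-trivial sum with real exponents, finitely many of which lie below any given bound. Suppose that it converges absolutely on $(0,\bar\delta)$. Then it has at most as many zeros there as its coefficients, ordered by exponent, have changes of sign. (For a suitable $\nu_0$, the operator $\delta\,d/d\delta-\nu_0$ removes one change of sign and, by Rolle's theorem, at most one zero.)

**Lemma 4.2.** *Let $\sigma\ne1$ and $1\le k<\ell(\sigma,n)$. Let $x\gg0$, $B>0$ and $w=Bv_k(x)+D^{k+1}\mathbf 1$. Suppose that*

$$\mathbf 1=\sum_{j<k}\beta_jv_j(x)+\pi w,\qquad\beta_j\ge0,\quad\pi\ge0.\tag{4.4}$$

*Then $v_0(x),\dots,v_{k-1}(x),w$ are linearly independent.*

*Proof.* The $y_i$ are distinct and $k<n$, so the first $k$ vectors are independent by (4.3). Put
$$b(y)=\sum_{j<k}\beta_j\lambda_jy^j+\pi B\lambda_ky^k.$$
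Equation (4.4) reads $\varphi_ib(y_i)=1-\pi\delta_i^{k+1}$. The polynomial $b$ is not zero, since otherwise $\pi=0$ and this equation would fail. Its coefficients are non-negative. Hence $\pi\delta_n^{k+1}<1$, and
$$1/\varphi_i=b(y_i)\sum_{l\ge0}\pi^l\delta_i^{l(k+1)}.$$

Suppose that $w$ lies in the span of the other vectors. Then $w^i/\varphi_i=P(y_i)$ for a polynomial $P$ of degree less than $k$. So the function
$$H(\delta)=B\lambda_k\delta^{\gamma k}+b(\delta^\gamma)\sum_{l\ge1}\pi^{l-1}\delta^{l(k+1)}-P(\delta^\gamma)$$
vanishes at $\delta_1,\dots,\delta_n$. (We read $\pi^0$ as 1.) The exponent $\gamma k$ occurs only in the first term, so the sum is non-trivial. Negative coefficients can occur only at the $k$ exponents $0,\gamma,\dots,(k-1)\gamma$.

If $\sigma>1$, then $0<\gamma<1$, and these are the lowest exponents. There are at most $k<n$ changes of sign.

If $1/2\le\sigma<1$, then $-1\le\gamma<0$. The exponent $\gamma k$ is the lowest, and those of $P$ come next. Those of the middle term are all at least $k+1+\gamma k>0$. So the number of changes of sign is even, and at most $k+1\le\ell$. As $\ell$ is odd, this number is less than $\ell\le n$.

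If $\sigma<1/2$, there are at most $2k<n$ changes of sign.

In every case $H$ has fewer than $n$ zeros, a contradiction. ∎

**Theorem 4.2.** *Under (T.4), let $\sigma\ne1$. The conclusions of Theorem 3.1 and Corollary 3.1 hold for every synchronized competitive program with positive prices whose pauses are all shorter than $\ell(\sigma,n)$.*

*Proof.* At an eve $t$ we have $r_t=p_t\mathbf 1$ and $r_{t^+}=p_{t^+}\mathbf 1$. Dividing (3.3) by $p_t$ gives (4.4), with
$$x=x_t,\qquad\pi=p_{t^+}/p_t,\qquad B=G'_{t+k}(\Phi(D^kx)).$$
By (3.4), $\pi$ and the $\beta_j$ are bounded. Also, $x$ and $B$ are bounded above and away from zero. For each $k$, the data thus lie in a compact set on which the hypotheses of Lemma 4.2 hold. So the matrix with rows $v_0,\dots,v_{k-1},w$ has least singular value bounded away from zero, uniformly over eves.

This matrix is the derivative at $e=0$ of the map
$$\Psi(e)=\big([\Phi(D^jx)-\Phi(D^j(x-e))]_{j<k},\ w\cdot e\big).$$
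The second derivatives of $\Psi$ are uniformly bounded for $|e|\le\kappa/2$. Apply the inverse function theorem on the row space of the matrix. On an interval independent of the eve, it gives a continuous curve with $\Psi(e(\theta))=(0,\dots,0,\theta)$ and $|e(\theta)|\le C\theta$.

Then (3.5) holds, and Taylor's formula gives $|v_j\cdot e(\theta)|\le C\theta^2$ for $j<k$. By (4.4), $\mathbf 1\cdot e(\theta)\ge\pi\theta-C\theta^2$. Lemma 4.1 applies. ∎

## 5. Harmful pauses

It remains to construct counterexamples. We allow any aggregator with the following properties, which all the aggregators in (T.4) have:

(T.5) $\Phi:R^n_+\to R_+$ is continuous, non-decreasing, concave and homogeneous of degree one. On $R^n_{++}$, the function $\sqrt\Phi$ is twice continuously differentiable with negative definite Hessian, and its gradient maps $R^n_{++}$ onto $R^n_{++}$.

Call the length $k$ *harmful* for $(\Phi,D)$ if there is a technology $g_t=A+a_t\sqrt\Phi$, with $A>0$ and $\langle a_t\rangle$ positive and periodic, which admits a program of the following kind. The program is periodic and synchronized, and its pauses have length $k$. It is efficient, and competitive with positive prices, but it is not consumption-value-maximizing at those prices.

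For the utilities $u_t(c)=p_tc$, such a program is competitive and efficient but not optimal, as in example 4.3 of Mitra and Ray.

**Lemma 5.1.** *Under (T.5), suppose that there are $x\gg0$, positive numbers $\beta_0,\dots,\beta_k,\pi$, and real numbers $\zeta_0,\dots,\zeta_{k-1}$ such that*

$$\mathbf 1=\sum_{j\le k}\beta_jv_j(x)+\pi D^{k+1}\mathbf 1=\sum_{j<k}\zeta_jv_j(x).\tag{5.1}$$

*Then $k$ is harmful.*

*Proof.* We build a cycle with two competitive price systems, one growing and one shrinking. For $R>\delta_n$, define $\hat x(R)$ by
$$\nabla\sqrt\Phi(\hat x(R))=R\mathbf 1-D\mathbf 1.$$
By (T.5), $\hat x$ is continuous. By homogeneity, $\hat x(R)\to0$ as $R\to\infty$. The $v_j$ are homogeneous of degree zero, so we may rescale $x$ to have $D^{k+1}x\ll\hat x(1)$.

*The pause.* Put $x_j=D^jx$ for $0\le j\le k$, and

$$r_j=D^{-j}\Big[\sum_{l=j}^k\beta_lv_l(x)+\pi D^{k+1}\mathbf 1\Big],\qquad0\le j\le k+1.\tag{5.2}$$

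Then $r_0=\mathbf 1$ and $r_{k+1}=\pi\mathbf 1$. Put $p_{k+1}=\pi$, and choose $p_j$ with $p_j\mathbf 1\gg r_j$ for $1\le j\le k$. Define

$$a_j=2\beta_j\sqrt{\Phi(D^jx)}\big/p_{j+1},\qquad0\le j\le k.\tag{5.3}$$

Then (2.2) holds for $t=0,\dots,k$.

For the second system, put $\zeta_k=0$ and
$$\tilde\beta_j=(1-\xi)\beta_j+\xi\zeta_j,\qquad\tilde\pi=(1-\xi)\pi,\qquad\tilde p_{j+1}=p_{j+1}\tilde\beta_j/\beta_j.$$
Define $\tilde r_j$ from these by (5.2). Then $\tilde p_{k+1}=\tilde\pi$, and $\tilde r_0=\mathbf 1$ by (5.1). Fix $\xi\in(0,1)$ so small that these prices are positive and $\tilde p_j\mathbf 1\gg\tilde r_j$ for $1\le j\le k$. They too satisfy (2.2), for the same $a_j$.

*The rest of the cycle.* For $k<t<N$, put
$$x_t=\hat x(R_t),\qquad a_t=1,\qquad p_{t+1}=p_t/R_t,\qquad r_{t+1}=p_{t+1}\mathbf 1,$$
and let $x_N=x$. Start with $R_{k+1}=1$. Raise $R_t$ in steps so small that $D\hat x(R_t)\ll\hat x(R_{t+1})$, until $D\hat x(R_{N-1})\ll x$. By continuity, finitely many steps suffice. Every good is then bought at the dates $k+1,\dots,N$, and (2.2) holds.

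Let $\Gamma=p_N$. We may insert, after $R_{k+1}$, any number of copies of a value close to 1, followed by another 1. This allows us to arrange that
$$1<\Gamma<1/(1-\xi).$$
Choose $A$ so large that consumption is positive throughout the cycle. Repeat the cycle forever, multiplying the first price system by $\Gamma$ in each round. Continue the second system with the same $R_t$. It is multiplied by $(1-\xi)\Gamma<1$ in each round.

*Efficiency.* We have $\tilde r_T\cdot x_T\to0$. By (3.1), every feasible program satisfies $\limsup_T\sum_1^T\tilde p_t(c'_t-c_t)\le0$. As these prices are positive, the cycle is efficient.

*Failure of (2.3).* Put $x'_t=x_t$ for $t<N$, and
$$x'_t=(1-\theta\Gamma^{-l})x_t\quad\text{for }lN\le t<(l+1)N,\quad l\ge1.$$
The factor changes only at eves, so idle dates remain idle. For small $\theta>0$ this program is feasible. At the first price system, the last sum in (3.1) vanishes. Further, $r_T\cdot e_T\ge\theta/C$ for $T\ge N$, while $\sum L_t\le C\theta^2\sum_l\Gamma^{-l}$ by (3.2). For small $\theta$, (2.3) fails. ∎

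**Theorem 5.1.** *Let $\Phi$ be as in (T.4), with $\sigma\ne1$. For any weights $\alpha_i$ and any survival rates satisfying (T.3), the length $k$ is harmful in each of these cases:*

(a) $k\ge n$, *and here the technology can be taken stationary;*

(b) $\sigma<1$, $n$ *is even and* $k=n-1$;

(c) $2k\ge n$ *and* $\sigma<1/(k+2)$.

*Proof.* Take $\pi\in(0,1)$ and a polynomial $b(y)=\sum_0^kb_jy^j$ with positive coefficients. Choose $x$ so that $\varphi_i=(1-\pi\delta_i^{k+1})/b(y_i)$, and put $\beta_j=b_j/\lambda_j$. By (4.3), the first equality in (5.1) holds. The second holds if some polynomial $P$ of degree less than $k$ satisfies

$$b(y_i)=(1-\pi\delta_i^{k+1})P(y_i),\qquad i=1,\dots,n.\tag{5.4}$$

(a) When $k\ge n$, interpolation supplies $P$ for any $b$ and $\pi$.

To obtain a stationary technology, take $b_j=\eta^j$ for $j<k$, $b_k=B\eta^k$ and $\pi=\eta^k$. As $\eta\to0$, the stock $x$ and the numbers $\lambda_j$ tend to positive limits independent of $B$. Keeping the $\beta_j$ fixed, rescale $x$ so that (5.3) gives $a_k=1$. The scale factor is of order $B^{-2}$. So for a large fixed $B$ and all small $\eta$, we have $D^{k+1}x\ll\hat x(1)$. Choose $p_1,\dots,p_k$ so that (5.3) gives $a_0=\dots=a_{k-1}=1$. Then $p_j$ is of exact order $\eta^{j-1}$, whereas $r_j=O(\eta^j)$. Hence $p_j\mathbf 1\gg r_j$ for small $\eta$, as the construction requires.

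In the other two cases put $m=(k+1)/\gamma<0$, so that $\delta_i^{k+1}=y_i^m$. It is enough to find $B>0$, a polynomial $P$ of degree $k-1$ with positive coefficients, and a polynomial $Q$ of degree less than $k$, such that

$$y_i^mP(y_i)-Q(y_i)+By_i^k=0,\qquad i=1,\dots,n.\tag{5.5}$$

For then $b=P-\pi Q+\pi By^k$ satisfies (5.4), and has positive coefficients when $\pi$ is small.

(b) Here $k$ is odd, so the $k$th derivative of $y^m$ is negative. The divided difference of $y^m$ over the $k+1$ points $y_i$ is therefore negative. The same is true of $y^mP(y)$, if $P$ has positive coefficients and is close enough to the constant 1. So the polynomial interpolating $y^mP(y)$ at these points has the form $Q(y)-By^k$, with $B>0$. This is (5.5).

(c) Here $-1<m<0$. Add distinct positive points to the $y_i$, if necessary, to obtain $2k$ points. Some non-trivial combination of the $2k+1$ powers with exponents
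$$m<0<m+1<1<\dots<m+k-1<k-1<k$$
vanishes at all of them. By Descartes' rule, its coefficients are non-zero and alternate in sign. Taking the first to be positive gives (5.5). ∎

Theorems 4.1, 4.2 and 5.1 establish the table in the introduction. Our last result shows that the Cobb–Douglas case is exceptional beyond the constant-elasticity family.

**Theorem 5.2.** *Let $n=2$, and let $\Phi$ satisfy (T.5). If $\Phi$ is not a multiple of a Cobb–Douglas function, there are distinct survival rates for which the length 2 is harmful.*

*Proof.* Let $\nabla\sqrt\Phi(x^*)=\mathbf 1$. Suppose that $D\nabla\Phi(Dx^*)$ is proportional to $\mathbf 1$ for every diagonal $D$ with entries in $(0,1)$. By Euler's identity, at $x=Dx^*$ we then have
$$x^i\partial_i\Phi(x)/\Phi(x)=x^{*i}/(x^{*1}+x^{*2}).$$
These points meet every positive ray. So $\Phi$ has constant elasticities, and is a multiple of a Cobb–Douglas function, contrary to hypothesis.

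Hence $v_0(x^*)$ and $v_1(x^*)$ are independent for some $D$. Its two entries differ, by homogeneity, and we number the goods to satisfy (T.3). By the implicit function theorem, the equation
$$\nabla\sqrt\Phi(x)+\eta\,[v_1(x)+v_2(x)+D^3\mathbf 1]=\mathbf 1$$
has a solution near $x^*$ for small $\eta>0$. At this solution, $v_0(x)$ and $v_1(x)$ still span $R^2$. So (5.1) holds with $k=2$, and Lemma 5.1 applies. ∎
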